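\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\st}{\preceq_{\mathrm{st}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{On optimal tail bounds for recursions of sum type and random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Munsonius proved a tail bound for multivariate recursions of sum type whose toll is centred and bounded and whose squared coefficient norms have a sum stochastically dominated by $1-U(1-U)$, with $U$ uniform. We weaken the domination condition and allow any dominating law on $[0,1]$ with a two-term power expansion at $1$. We show that the best possible bound for such a class is asymptotic to a constant multiple of an explicit function. In Munsonius' setting this improves his bound at level $x$ by the factor $\exp(-x\log\log x+o(x))$, and no more than a further constant factor can be gained. For that setting we also give an explicit bound that is smaller than his at every level. As an application, we find three terms of the logarithmic right tail of the Wiener index of random $b$-ary recursive trees with identically distributed edge weights in $[0,1]$ having an atom at $1$, for deviations $xn^2$ with $x\to\infty$ and $x\sqrt{\log x}=o(n)$.
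\end{abstract}

\section{Introduction}

After centring and scaling, the cost of a divide and conquer algorithm typically satisfies a recursion of sum type,
\begin{equation}\label{rec}
X_n\eqd\sum_{i=1}^b A_{n,i}X^{(i)}_{I_{n,i}}+d_n\quad(n\ge2),\qquad X_0=X_1=0.
\end{equation}
Here $X_n$ and $d_n$ are random vectors in $\R^k$, the $A_{n,i}$ are random $k\times k$ matrices, and $I_n$ is a random element of $\{0,\ldots,n-1\}^b$. The tuple $(A_{n,1},\ldots,A_{n,b},d_n,I_n)$ and the $b$ sequences $(X^{(i)}_m)_m$ are independent, and $X_m^{(i)}\eqd X_m$. The vector $I_n$ lists the sizes of the subproblems, the matrices account for the change of scale, and the toll $d_n$ is the centred cost of one splitting step.

The classical example is quicksort. Its tails were bounded by \citet{MH} with martingale differences, and by \citet{Ro} and \citet{FJ} with an induction for the Laplace transform. \citet{AN} carried the induction over to the Wiener index of binary search trees, and \citet{Mu} turned it into a general theorem. He takes $A_{n,i}=A_i(I_n)$ and $d_n=d(I_n,Z)$, with deterministic functions $A_i,d$ and an independent vector $Z$. He assumes $E[d_n]=0$, $\|d_n\|\le D$ and
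\begin{equation}\label{old}
\sum_{i=1}^b\|A_i(I_n)\|_{\mathrm{op}}^2\st V_0:=1-U(1-U),
\end{equation}
where $\st$ is the stochastic order and $U$ is uniform on $[0,1]$. His Theorem 1.1 bounds $P(X_{n,j}>Dx)$ in five ranges of $x$. For large $x$ the bound is
\begin{equation}\label{oldbound}
\exp\big(-x(\log x-\log(4e))\big).
\end{equation}

We ask for the best bound that hypotheses of this kind imply. Let $V$ be a random variable in $[0,1]$ and $D>0$. Call \eqref{rec} \emph{$(V,D)$-admissible} if, for all $n\ge2$ and all unit vectors $u\in\R^k$,
\[
E[d_n]=0,\qquad \|d_n\|\le D\ \text{ a.s.},\qquad \sum_{i=1}^b\|A_{n,i}^Tu\|^2\st V.
\]
Munsonius' recursions are $(V_0,D)$-admissible. The best possible bound is
\[
\T_V(x):=\sup P\big(\langle u,X_n\rangle>Dx\big),
\]
where the supremum is over all $k$ and $b$, all $(V,D)$-admissible recursions, all $n$ and all unit vectors $u$. It does not depend on $D$, and it covers both tails of every component. We assume that, for some $\alpha,c_0>0$ and $c_1\in\R$,
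\begin{equation}\label{reg}
P(V\ge1-\delta)=c_0\delta^\alpha\big(1+c_1\delta+O(\delta^2)\big)\qquad(\delta\downarrow0),
\end{equation}
and put
\[
\kappa:=2\big(c_0\Gamma(\alpha+1)\big)^{1/\alpha},\qquad
\beta:=\alpha+(\alpha+1)\Big(\frac{2c_1}{\alpha}-\frac32\Big).
\]
For $x>e\kappa/\alpha$ let $w=w(x)>1$ solve $\kappa e^w=\alpha xw$, and define
\[
G(x):=x^{\alpha/2}w^\beta\exp\Big(-\alpha xw+\kappa\int_1^w\frac{e^v}{v}\,dv\Big).
\]
Our main result is the following.

\begin{theorem}\label{main}
Let $V$ take values in $[0,1]$ and satisfy \eqref{reg}.
\begin{enumerate}
\item[(a)] There is a constant $C_V\in(0,\infty)$ such that
\[
\T_V(x)=(C_V+o(1))\,G(x)\qquad(x\to\infty).
\]
\item[(b)] There is a single $(V,1)$-admissible recursion with $k=1$ and $b=2$, whose coefficients and toll are deterministic functions of $I_n$, such that $\liminf_{n\to\infty}P(X_n>x)\ge c_VG(x)$ for some $c_V>0$ and all large $x$.
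\end{enumerate}
\end{theorem}

We do not evaluate $C_V$. Since $P(V_0\ge1-\delta)=1-\sqrt{1-4\delta}$ for $\delta\le1/4$, the case $V=V_0$ has $\alpha=1$, $\kappa=4$ and $\beta=2$. Thus, with $4e^w=xw$,
\begin{align*}
\T_{V_0}(x)&\sim C_{V_0}\sqrt x\,(\log x)^2\exp\Big(-xw+4\int_1^w\frac{e^v}{v}\,dv\Big),\\
\log\T_{V_0}(x)&=-x\big(\log x+\log\log x-\log(4e)+o(1)\big).
\end{align*}
This should be compared with \eqref{oldbound}. For $V=V_0$ the recursion in (b) satisfies all of Munsonius' hypotheses. Hence, even within his class, the new bound is optimal up to a constant factor for large $x$.

We also prove a bound without unspecified constants.

\begin{theorem}\label{explicit}
Let $\psi_0(s):=32(s^{-1}\sinh s-1)$. For all $x>0$,
\[
\T_{V_0}(x)\le\inf_{s>0}\exp\big(\psi_0(s)-sx\big).
\]
In particular, for $x\ge16e$,
\[
\T_{V_0}(x)\le\exp\Big(-x\Big(\log\frac x{16}+\log\log\frac x{16}-1\Big)\Big).
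\]
\end{theorem}

The first of these bounds is strictly smaller than that of \citet[Theorem 1.1]{Mu} for every $x>0$; see Remark \ref{compare}.

Our application concerns the Wiener index $W_n$, the sum of the weighted distances over all unordered pairs of nodes, in the random $b$-ary recursive tree with weighted edges. The model is recalled in Section \ref{sec:bary}. The upper and lower bounds of \citet{AN} and \citet{Mu} for $P(|W_n-E[W_n]|>tE[W_n])$ already differ in the leading term of the exponent. For binary search trees these terms are $-2t\log n\log\log n$ and $-8t\log n\log\log n$. We show that the second is correct and find the next two terms.

\begin{theorem}\label{wiener}
Let $b\ge2$. Let the edge weights $Z_1,\ldots,Z_b$ be identically distributed in $[0,1]$ with $q:=P(Z_1=1)>0$. Put $\nu:=qb/(b-1)$ and
\[
\Phi(x):=4x\Big(\log x+\frac12\log\log x+\log\frac4{e\nu\sqrt\pi}\Big).
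\]
\begin{enumerate}
\item[(a)] As $x\to\infty$, uniformly in $n$,
\[
P\big(|W_n-E[W_n]|>xn^2\big)\le e^{-\Phi(x)+o(x)}.
\]
\item[(b)] If $x=x_n\to\infty$ and $x\sqrt{\log x}=o(n)$, then
\[
P\big(W_n-E[W_n]>xn^2\big)\ge e^{-\Phi(x)+o(x)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{relative}
For trees as in Theorem \ref{wiener}, let $\mu:=E[Z_1]$. For fixed $t>0$ and $n\to\infty$,
\begin{multline*}
\log P\big(|W_n-E[W_n]|>tE[W_n]\big)\\
=-\frac{4b\mu t}{b-1}\log n\Big(\log^{(2)}n+\frac12\log^{(3)}n+\log\frac{4\mu t}{eq\sqrt\pi}+o(1)\Big).
\end{multline*}
\end{corollary}

In a random linear recursive tree, each new node picks its parent $v$ with probability proportional to an affine function of the number $\deg(v)$ of children of $v$.

\begin{corollary}\label{linear}
Let $b\ge2$ be an integer. The conclusions of Theorem \ref{wiener} and Corollary \ref{relative} hold, with $\mu=q=1/b$, for the Wiener index of the random linear recursive tree with weight function $1+(b-2)\deg(v)$.
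\end{corollary}

The cases $b=2$ and $b=3$ are the random recursive tree and the plane oriented recursive tree.

Exponential bounds for scalar recursions are given by \citet{RS}. The closest general result since Munsonius' paper that we know of is that of \citet{AD}. They obtain the leading term, of order $x\log x$, of the logarithmic tail for scalar fixed-point equations with nonnegative coefficients. Their hypotheses are not comparable with ours. For quicksort, a term $x\log\log x$ appears in the lower bound of \citet{Ja} and in the much finer upper bound of \citet{FH}. For that particular recursion the latter bound is smaller than the worst case $\T_{V_0}$.

Our lower bound comes from a perpetuity. For thin tails of perpetuities see \citet{GG}, \citet{HW}, \citet{Ko} and \citet{II}. The form of $G$ is familiar from the formula of \citet{dB} for the Dickman function. We take from \citet{FH} the device of perturbing an approximate solution into a super- and a subsolution. They apply it to the Laplace transform, and they point out that Chernoff's inequality then loses an unbounded factor against the predicted tail. We apply it to the tail probabilities themselves. This is made possible by Lemma \ref{stable}, which shows that branching preserves our tail bound with the same constant.

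Section \ref{sec:general} proves Theorems \ref{main} and \ref{explicit}. Section \ref{sec:trees} contains the upper bound for trees and derives the corollaries. The matching lower bound is proved in Section \ref{sec:lower}.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log^{(j)}$ is the $j$-fold logarithm, and $f\sim g$ means $f/g\to1$. Statements of \citet{Mu} are numbered as in the arXiv version.

\section{Optimal tail bound for a general recursion}\label{sec:general}

We assume \eqref{reg}, scale so that $D=1$, and write $\T=\T_V$. In this section, constants and the meaning of ``large'' depend only on the law of $V$.

A \emph{projection of index $n$} is a variable distributed as $\langle u,X_n\rangle$, for an admissible recursion and a unit vector $u$. Let $Y$ be one, with $n\ge2$. Put $a_i=\|A_{n,i}^Tu\|$ and $\tau=\langle u,d_n\rangle$. Then
\begin{equation}\label{proj}
Y\eqd\tau+\sum_{i=1}^ba_iY_i,\qquad |\tau|\le1,\quad E[\tau]=0,\quad S:=\sum_{i=1}^ba_i^2\st V.
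\end{equation}
Given the coefficients, the toll and $I_n$, the $Y_i$ are independent projections of smaller index, in the directions $A_{n,i}^Tu/a_i$. We put $Y_i=0$ if $a_i=0$.

\subsection{The Laplace transform}

Let $\psi(s)$ be an entire power series with nonnegative coefficients and no terms of degree less than $2$. For $s\ge0$ we have $\sum_i\psi(a_is)\le\psi(s\sqrt S)$. By \eqref{proj} and induction on the index, every projection therefore satisfies $E[e^{sY}]\le e^{\psi(s)}$ for all $s\ge0$, provided that
\begin{equation}\label{crit}
E\big[\exp\big(s\tau+\psi(s\sqrt S)-\psi(s)\big)\big]\le1\qquad(s>0)
\end{equation}
for all pairs $(\tau,S)$ as in \eqref{proj}. Note that convexity gives $E[e^{s\tau}]\le\cosh s\le e^{s^2/2}$.

\begin{lemma}\label{apriori}
There is $K>0$ such that, for every projection $Y$ and all $s\ge0$,
\[
\log E[e^{sY}]\le\psi(s):=Ks^2e^{s/\alpha}.
\]
\end{lemma}

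\begin{proof}
We have $\psi(s)-\psi(s\sqrt S)\ge(1-S)\psi(s)$. By \eqref{reg}, the function $\varphi(\lambda):=E[e^{-\lambda(1-V)}]$ is at most $C\lambda^{-\alpha}$ for some $C$. For $s\ge1$ the left side of \eqref{crit} is at most $e^s\varphi(\psi(s))\le CK^{-\alpha}$. For $s\le1$, the Cauchy--Schwarz and Jensen inequalities bound its square by
\[
e^{2s^2}\varphi(2Ks^2)\le\big(e^2\varphi(2K)\big)^{s^2}.
\]
Both bounds are at most $1$ if $K$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We verify \eqref{crit} for $\psi_0$ and $V_0$. Fix $s>0$. The function
\[
\Delta(\delta):=\psi_0(s)-\psi_0(s\sqrt{1-\delta})=32\sum_{j\ge1}\frac{s^{2j}}{(2j+1)!}\big(1-(1-\delta)^j\big)
\]
is increasing and concave on $[0,1]$, with $\Delta(0)=0$. The variable $1-V_0$ is distributed as $v(1-v)$ with $v$ uniform on $[0,1/2]$.

Let first $s\le4$, and put $L=\Delta(3/16)$. For $v\le1/4$, concavity gives $\Delta(v(1-v))\ge\Delta(3v/4)\ge4vL$. Using $S\st V_0$ and $e^s\le2\cosh s$, we get
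\begin{align*}
E\big[e^{s\tau-\Delta(1-S)}\big]
&\le e^{-L}\cosh s+e^sE\big[(e^{-\Delta(1-V_0)}-e^{-L})_+\big]\\
&\le4\cosh s\int_0^{1/4}e^{-\Delta(v(1-v))}\,dv
\le\frac{1-e^{-L}}L\cosh s\le\frac{\cosh s}{1+L/2}.
\end{align*}
So it suffices to show $L\ge2(\cosh s-1)$. The difference of the two sides is
\[
\sum_{j\ge1}\frac{r_js^{2j}}{(2j+1)!},\qquad r_j:=32\big(1-(13/16)^j\big)-4j-2.
\]
Here $r_1=0$, $r_2=7/8$, $r_3>0$, $r_4>0$, and $r_j\ge-4j$ for all $j$. Hence the difference is at least
\[
s^4\Big(\frac7{960}-\sum_{j\ge5}\frac{4j\cdot4^{2j-4}}{(2j+1)!}\Big).
\]
This is positive, since the first term of the series is below $0.0021$ and successive ratios are below $1/2$.

Now let $s>4$, and put $L=\Delta(1/s)$. We have $s\sqrt{1-1/s}\le s-1/2$ and $\sinh(s-1/2)\le e^{-1/2}\sinh s$. Therefore
\[
L\ge32\,\frac{\sinh s}s\Big(1-\frac87e^{-1/2}\Big)\ge4.8\,\frac{e^s}s\ge s+2.
\]
Moreover $v(1-v)\ge v/2$, which is uniform on $[0,1/4]$, and $\Delta(\delta)\ge L\min(s\delta,1)$. Thus
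\[
E\big[e^{s\tau-\Delta(1-S)}\big]\le e^s\Big(\frac4{sL}+e^{-L}\Big)\le\frac56+e^{-2}<1.
\]

This proves \eqref{crit}, and Markov's inequality gives the first bound. For the second, take $s=\log(x/16)+\log\log(x/16)$, for which $\psi_0(s)\le16e^s/s\le x$.
\end{proof}

\begin{remark}\label{compare}
At each $x>0$, Munsonius' bound equals $\exp(\psi_1(s)-sx)$ for some $s>0$. Here $\psi_1(s)$ is $\frac52\gamma^2s^2$ on $(0,1/\gamma]$, $24s^2$ on $(1/\gamma,L_0]$ and $4e^s$ beyond $L_0$, where $\gamma\approx2.0047$ and $L_0\approx5.0177$ satisfies $e^{L_0}=6L_0^2$. For $s\ge L_0$ we have $\psi_0(s)<16e^s/s<4e^s$. The ratio $\psi_0(s)/s^2$ is increasing, is below $6$ at $s=1$, and is below $4e^{L_0}/L_0^2=24$ at $s=L_0$. Hence $\psi_0<\psi_1$ on all of $(0,\infty)$.
\end{remark}

\subsection{The upper bound}

Let $Q$ be the left-continuous quantile function of $\sqrt V$, with $Q(0)=0$, and let $M=Q(U)$. For $z>1$ define
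\[
\K f(z):=E\Big[f\Big(\frac{z-1}M\Big)\Big],\qquad
\K_0f(z):=E\Big[f\Big(\frac{z-1}M\Big);\,U>\frac12\Big],
\]
with the convention $f(\infty)=0$. Put $T=1/M-1$. Inserting $\delta=1-(1+t)^{-2}$ in \eqref{reg} gives
\begin{equation}\label{Tlaw}
P(T\le t)=\frac{(\kappa t)^\alpha}{\Gamma(\alpha+1)}\Big(1+\frac{\alpha(\beta-\alpha)}{\alpha+1}\,t+O(t^2)\Big)\qquad(t\downarrow0).
\end{equation}
We have $w(x)\sim\log x$ and $w'(x)=w/(x(w-1))$, and so
\begin{equation}\label{dG}
(-\log G)'(x)=\alpha w-\frac\alpha{2x}-\frac\beta{x(w-1)}.
\end{equation}
Let $H_\pm:=-\log G\pm w^{-1/2}$ and $G_\pm:=e^{-H_\pm}$. Then $G_\pm\sim G$.

\begin{lemma}\label{barrier}
On some half-line the functions $H_\pm$ are increasing and convex, and
\[
\K G_+\le G_+,\qquad \K_0G_-\ge G_-.
\]
\end{lemma}

\begin{proof}
Write $H=H_\pm$, $w=w(y)$ and $\epsilon=1/(yw^2)$. By \eqref{dG}, $H'(y)=\alpha w+\eta$, where
\[
\eta=-\frac\alpha{2y}-\frac\beta{yw}\mp\frac1{2yw^{3/2}}+O(\epsilon).
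\]
Differentiating the exact formula for $H'$ gives $H''(y)=\alpha/y+\alpha/(yw)+O(\epsilon)$. This proves the first assertion and shows that
\begin{equation}\label{step}
H(y+1)-H(y)=\alpha w+\eta+\frac\alpha{2y}+\frac\alpha{2yw}+O(\epsilon).
\end{equation}

Put $\theta=yH'(y)=\kappa e^w(1+\eta/(\alpha w))$. By \eqref{Tlaw},
\[
E[e^{-\theta T}]=\int_0^\infty\theta e^{-\theta t}P(T\le t)\,dt
=\Big(\frac\kappa\theta\Big)^\alpha\Big(1+\frac{\beta-\alpha}{yw}+O(\epsilon)\Big).
\]
For large $y$ we have $0\le H''\le2\alpha/y$ on $[y,\infty)$. Hence, for finite $T$,
\[
0\le H(y+yT)-H(y)-\theta T\le\alpha yT^2.
\]
Replacing $\theta T$ by $H(y+yT)-H(y)$ thus changes the expectation by at most
\[
\alpha yE[T^2e^{-\theta T};T<\infty]=O\big(y\theta^{-2}E[e^{-\theta T/2}]\big)=O(\epsilon\theta^{-\alpha}).
\]
It follows that
\begin{equation}\label{int}
\log E\big[e^{H(y)-H(y/M)}\big]=-\alpha w-\frac\eta w+\frac{\beta-\alpha}{yw}+O(\epsilon).
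\end{equation}
On $\{U\le1/2\}$ the variable $T$ is bounded away from $0$, because $P(V=1)=0$. The contribution of this event is exponentially small in $\theta$, so \eqref{int} also holds with the expectation restricted to $\{U>1/2\}$.

Add \eqref{step} and \eqref{int}, and use $-\eta/w=\alpha/(2yw)+O(\epsilon)$. At the point $y+1$, both $\log(\K G_\pm/G_\pm)$ and $\log(\K_0G_\pm/G_\pm)$ are then seen to equal
\[
\mp\frac1{2yw^{3/2}}+O\Big(\frac1{yw^2}\Big).
\]
This has the required sign for large $y$.
\end{proof}

To the left of a fixed large point we replace $H_+$ by its tangent there. From now on, $H_+$ is thus convex and increasing on all of $\R$.

\begin{lemma}\label{stable}
There is $y_0>0$, depending only on the law of $V$, with the following property. Let $C\ge1$, and let $Y_1,\ldots,Y_b$ be independent projections with $P(Y_i>z)\le CG_+(z)$ for all $z\in\R$. Let $a_i\ge0$ be constants with $\sum_ia_i^2=1$, and put $\rho=(1-\max_ia_i^2)^{1/2}$. Then
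\[
P\Big(\sum_{i=1}^ba_iY_i>y\Big)\le CG_+(y)\,e^{-\rho^2y}\qquad(y\ge y_0).
\]
\end{lemma}

\begin{proof}
Assume that $a:=a_1$ is the largest coefficient, and put $\xi=\sum_{i\ge2}a_iY_i$. By Lemma \ref{apriori}, $\log E[e^{\lambda\xi}]\le\psi(\lambda\rho)$ for $\lambda\ge0$. Let $s=H_+'(y)\sim\alpha\log y$.

Suppose $a\ge4/5$. The function $H_+$ lies above its tangent at $y$, and $1/a-1\ge\rho^2/2$. Therefore
\begin{equation}\label{tangent}
P(aY_1+\xi>y\mid\xi)\le CG_+\Big(\frac{y-\xi}a\Big)
\le CG_+(y)\exp\Big(-\frac{sy\rho^2}2+\frac{s\xi}a\Big).
\end{equation}
Since $\rho/a\le3/4$, the expectation of the last exponential is at most
\[
\exp\Big(-\rho^2\Big(\frac{sy}2-2Ks^2e^{3s/(4\alpha)}\Big)\Big).
\]
As $e^{3s/(4\alpha)}=y^{3/4+o(1)}$, this is at most $e^{-\rho^2y}$ for large $y$.

Suppose $a<4/5$, and take $\lambda=\frac65\alpha\log y$. Then $\sum_i\psi(a_i\lambda)\le K\lambda^2y^{24/25}$. By Markov's inequality the probability is at most $\exp(-\frac65\alpha y\log y+o(y))$. Since $H_+(y)\sim\alpha y\log y$, this is below $G_+(y)e^{-y}$ for large $y$.
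\end{proof}

\begin{corollary}\label{upper}
There is $C\ge1$ such that $\T\le CG_+$ on $\R$.
\end{corollary}

\begin{proof}
Choose $z_0\ge y_0+1$ with $\K G_+\le G_+$ on $[z_0,\infty)$, and let $C=\max(1,1/G_+(z_0))$. We show by induction on the index that every projection satisfies $P(Y>z)\le CG_+(z)$ for all $z$. This is trivial for $z\le z_0$, and hence for the indices $0$ and $1$.

Let $z>z_0$, and condition on the coefficients, the toll and $I_n$ in \eqref{proj}. If $S=0$, then $Y\le1<z$. Otherwise apply Lemma \ref{stable} to the numbers $a_i/\sqrt S$ at the point $y=(z-1)/\sqrt S\ge y_0$. Since $G_+$ is decreasing and $S\st V$, we obtain
\[
P(Y>z)\le C\,E\Big[G_+\Big(\frac{z-1}{\sqrt S}\Big)\Big]\le C\,\K G_+(z)\le CG_+(z).\qedhere
\]
\end{proof}

\subsection{Optimality}

\begin{lemma}\label{minimum}
Let $F:\R\to[0,1]$ be nonincreasing with $F\ge\K_0F$ on $(1,\infty)$. Then, for all large $x$,
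\[
\inf_{z\ge x-1}\frac{F(z)}{G_-(z)}=\inf_{x-1\le z\le x}\frac{F(z)}{G_-(z)}.
\]
\end{lemma}

\begin{proof}
Let $c$ be the right side, and put $\sigma=\sup_{z\ge x-1}(cG_-(z)-F(z))_+<\infty$. On $[x-1,x]$ we have $cG_--F\le0$. For $z>x$ we have $(z-1)/M\ge x-1$, so Lemma \ref{barrier} gives
\[
(cG_--F)(z)\le\K_0(cG_--F)(z)\le\sigma/2.
\]
Hence $\sigma\le\sigma/2$, that is, $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $I_n=(n-1,\lfloor nU\rfloor)$ and
\[
A_1(i,j)=Q\Big(\frac j{i+1}\Big),\qquad A_2=0,\qquad d(i,j)=\sign(2j-i).
\]
The toll is centred by symmetry, and $0\le A_1(I_n)\le Q(U)$. So the recursion is admissible.

Unroll it with independent uniform variables $U_1,U_2,\ldots$, using $U_1$ for the outermost step. As $n\to\infty$, the $j$th term of the resulting sum converges almost surely to the $j$th term of
\[
R:=\sum_{j\ge1}\sign(2U_j-1)\prod_{i<j}Q(U_i).
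\]
It is bounded in absolute value by $\prod_{i<j}Q(U_i)$. The sum of these bounds is integrable, because $E[M]<1$. Thus $X_n\to R$ in distribution and $E[R]=0$. In particular,
\[
\liminf_{n\to\infty}P(X_n>z)\ge F(z):=P(R>z).
\]

Conditioning on $U_1$ gives $F\ge\K_0F$. Moreover, $F$ is positive everywhere. Indeed, if $U_1,\ldots,U_j$ are close enough to $1$, the first $j$ terms of $R$ sum to more than $j/2$. The remainder is a nonnegative multiple of an independent copy of $R$, and $P(R\ge0)>0$. Lemma \ref{minimum} now gives $F\ge cG_-$ on a half-line, with $c>0$.
\end{proof}

We now know that $h:=\T/G$ is bounded away from $0$ and $\infty$ on a half-line. To prove that $h$ converges, we first show that $\T$ almost solves $\T=\K\T$.

\begin{lemma}\label{bellman}
We have $\T\ge\K_0\T$ on $(1,\infty)$. For large $z$ and $(z-1)^{-1/3}\le\eps\le1$,
\[
\T(z)\le\K\T(z-\eps)+G(z)/z.
\]
\end{lemma}

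\begin{proof}
Let $r$ be even, and let $Y_j$, $r/2\le j<r$, be projections in directions $u_j$. After adding zero coordinates and zero matrices, their recursions have the same $k$ and $b$. List the relevant initial segments of these recursions one after another, shifting the indices. This gives one admissible recursion that contains every $Y_j$.

Append one more term, as follows, where $e_1$ is the first basis vector. On $\{U\le1/2\}$, its toll is $-e_1$ and its coefficients vanish. On $\{j/r<U\le(j+1)/r\}$, its toll is $e_1$, and its only nonzero coefficient is $Q(j/r)e_1u_j^T$, applied to the vector that defines $Y_j$. Let all later terms be zero. The recursion is admissible because $Q(j/r)\le Q(U)$ on the $j$th event. On that event the first coordinate of the new term is $1+Q(j/r)Y_j$. Taking the supremum over the $Y_j$ gives
\[
\T(z)\ge\frac1r\sum_{j=r/2}^{r-1}\T\Big(\frac{z-1}{Q(j/r)}\Big).
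\]
These are Riemann sums of a bounded monotone function, and they converge to $\K_0\T(z)$.

For the second inequality, we claim that independent projections $Y_i$ and constants $a_i\ge0$ with $\sum_ia_i^2=1$ satisfy, for large $y$,
\begin{equation}\label{onebig}
P\Big(\sum_ia_iY_i>y\Big)\le\T(y-y^{-1/3})+y^{-\alpha-2}G_+(y).
\end{equation}
By Corollary \ref{upper}, Lemma \ref{stable} applies; we use the notation of its proof. If $\rho\ge y^{-9/20}$, that lemma gives \eqref{onebig} at once. Otherwise $a\ge4/5$, and the event $\{\xi\le y^{-1/3}\}$ contributes at most $\T(y-y^{-1/3})$. By \eqref{tangent}, its complement contributes at most
\[
CG_+(y)E\big[e^{s\xi/a+y^{2/5}(\xi-y^{-1/3})}\big]
\le CG_+(y)\exp\big(\psi(1)-y^{1/15}\big),
\]
because $(s/a+y^{2/5})\rho\le1$ for large $y$. This proves \eqref{onebig}.

Apply \eqref{onebig} conditionally in \eqref{proj}, with $y=(z-1)/\sqrt S\ge z-1$. Then $y-y^{-1/3}\ge(z-1-\eps)/\sqrt S$. The last term of \eqref{onebig} is at most $G(z)/z$, since $G_+(z-1)/G(z)=z^{\alpha+o(1)}$ by \eqref{dG}. As $\T$ is nonincreasing and $S\st V$, the assertion follows.
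\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $x\to\infty$, and put $s=\alpha w(x)$ and $\eps=2x^{-1/3}$. Let $\gamma_j$ be the sum of $j$ independent gamma variables with shape $\alpha$ and rate $s$.

Note that $(\kappa/x)^\alpha=s^\alpha e^{-s}$. By \eqref{Tlaw} and \eqref{dG}, uniformly for $|z-x|\le2(\log x)^4$ and $0\le v\le\log x$,
\begin{align*}
P\big((z-1)T\le v\big)&=e^{-s}\frac{(sv)^\alpha}{\Gamma(\alpha+1)}\,(1+O(\eps)),\\
G(z-1+v)&=G(z)e^{s-sv}\,(1+O(\eps)).
\end{align*}
The function $v\mapsto\T(z-1+v)$ is nonnegative and nonincreasing. Integrating over its level sets, we see that the relative error $O(\eps)$ in the distribution function causes a relative error $O(\eps)$ in the integral. Hence the event $\{(z-1)T\le\log x\}$ contributes
\[
(1+O(\eps))\,G(z)\int_0^{\log x}h(z-1+v)\frac{s^\alpha v^{\alpha-1}e^{-sv}}{\Gamma(\alpha)}\,dv
\]
to $\K\T(z)$. This event is contained in $\{U>1/2\}$. Its complement contributes at most $\T(z-1+\log x)=O(\eps G(z))$. Since $h$ is bounded and $P(\gamma_1>\log x)=O(\eps)$, both $\K\T(z)$ and $\K_0\T(z)$ equal
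\[
G(z)\big(E[h(z-1+\gamma_1)]+O(\eps)\big).
\]
Lemma \ref{bellman} now gives, uniformly for $|z-x|\le(\log x)^4$,
\[
E[h(z-1+\gamma_1)]-O(\eps)\le h(z)\le E[h(z-1-\eps+\gamma_1)]+O(\eps s).
\]

We iterate each inequality $r=\lfloor(\log x)^3\rfloor$ times, starting in $[x-1,x]$. All arguments stay above $x-1-2r$. They stay in the permitted range unless $\gamma_r>r$, which has probability $o(1/r)$ by Chebyshev's inequality. Since $r\eps s\to0$, we get, uniformly for $z\in[x-1,x]$,
\[
h(x)\le E[h(x-r-r\eps+\gamma_r)]+o(1),\qquad
h(z)\ge E[h(z-r+\gamma_r)]-o(1).
\]
The density of $\gamma_r$ is unimodal with maximum $O(s/\sqrt r)=o(1)$. A bounded shift therefore changes its law by $o(1)$ in total variation. Consequently
\[
h(x)\le\inf_{x-1\le z\le x}h(z)+o(1)\le\inf_{z\ge x-1}h(z)+o(1),
\]
where the second step uses Lemma \ref{minimum} for $F=\T$, together with $G_-\sim G$. Thus $\limsup h\le\liminf h$. The limit is finite by Corollary \ref{upper} and positive by part (b).
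\end{proof}

\section{Applications to random trees}\label{sec:trees}

\subsection{Random $b$-ary recursive trees with weighted edges}\label{sec:bary}

Start with one external node. In each step, a uniformly chosen external node becomes internal and receives $b$ external children. After $m$ steps we have the tree $\B_m$, with $m$ internal nodes and
\[
\ell_m:=(b-1)m+1
\]
external nodes. Independently of the shape, each internal node gets its own independent copy of $Z=(Z_1,\ldots,Z_b)$ as weights for the edges to its children. Given the sizes of the subtrees of the root and the weights at the root, these subtrees are independent trees of the same kind. We assume the hypotheses of Theorem \ref{wiener}. Constants may now depend on $b$ and the law of $Z$, and $k$ denotes a subtree size.

Let $n_v$ be the number of internal nodes in the subtree at $v$, and let $Z_v$ be the weight of the edge above $v$. Fix $n$, put $g(p)=p(1-p)$, and define for $0\le m\le n$
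\[
F_m:=\sum_{v\in\B_m,\ v\ne\text{root}}Z_v\,g(n_v/n),\qquad f_m:=E[F_m].
\]
In $\B_n$ the edge above $v$ separates $n_v(n-n_v)$ pairs of internal nodes. Hence $W_n=n^2F_n$.

The first lemma is a version of the classical representation of depths by independent record indicators; compare \citet{De}.

\begin{lemma}\label{spine}
Let $\omega$ be a uniformly chosen external node of $\B_m$. For $1\le k<m$, let $B_k$ indicate that $\omega$ has an ancestor $v$ with $n_v=k$. The $B_k$ are independent, and
\[
P(B_k=1)=p_k:=b/\ell_{k+1}\le2/k.
\]
The expected number of nodes with $n_v=k$ is $p_k\ell_m/\ell_k$.
\end{lemma}

\begin{proof}
By the growth rule, the first subtree of the root has size $k\in\{0,\ldots,m-1\}$ with probability
\[
\binom{m-1}k\frac{\ell_0\cdots\ell_{k-1}\,(b-1)^{m-1-k}(m-1-k)!}{\ell_1\cdots\ell_{m-1}}.
\]
Multiplying by $b\ell_k/\ell_m$, we find that the subtree containing $\omega$ has size $k$ with probability
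\[
\frac b{\ell_{k+1}}\prod_{k<j<m}\frac{(b-1)j}{\ell_{j+1}}=p_k\prod_{k<j<m}(1-p_j),
\]
where $p_0=1$. The number of external nodes of a tree depends only on its size. So, given the subtree sizes and which subtree contains $\omega$, the subtrees are still independent with their usual laws, and $\omega$ is uniform in its subtree. Induction on $m$ proves the first claim. The second holds because a node with $n_v=k$ is an ancestor of $\omega$ with probability $\ell_k/\ell_m$.
\end{proof}

Given the shape and $\omega$, the weights along the path to $\omega$ are independent copies of $Z_1$.

\begin{lemma}\label{chain}
Let $m/2\le a<m$, and let $\phi$ be a bounded measurable function. In $\B_m$,
\[
E\Big[\exp\sum_{v:\,a<n_v<m}\phi(n_v,Z_v)\Big]
\le2\exp\Big(\sum_{a<k<m}p_kE\big[e^{\phi(k,Z_1)}\big]\Big).
\]
\end{lemma}

\begin{proof}
The nodes with $n_v>a$ form a path. Let its last node have size $j$. Given the weighted tree, $\omega$ lies below that node with probability $\ell_j/\ell_m\ge j/m\ge1/2$. On this event the sum equals the corresponding sum over the ancestors of $\omega$. By Lemma \ref{spine}, the left side is therefore at most $2\prod_{a<k<m}(1-p_k+p_kE[e^{\phi(k,Z_1)}])$.
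\end{proof}

Lemma \ref{spine} also gives
\begin{equation}\label{mean}
f_m=\mu\ell_m\sum_{k<m}\frac{b\,g(k/n)}{\ell_k\ell_{k+1}},\qquad
f_n=\frac{b\mu}{b-1}\log n+O(1).
\end{equation}
We have $g(k/n)/\ell_k\le1/((b-1)n)$, $(b-1)/\ell_{k+1}\le\log(\ell_{k+1}/\ell_k)$ and $\ell_n\le bn$. Hence, for $j\le m$,
\[
0\le\frac{f_m}{\ell_m}-\frac{f_j}{\ell_j}\le\frac4{\ell_n}\log\frac{\ell_m}{\ell_j}.
\]
The entropy of a distribution on $r$ points is at most $\log r$. So whenever $\ell_{m_1}+\cdots+\ell_{m_r}=\ell_m$,
\begin{equation}\label{entropy}
0\le f_m-\sum_{i=1}^rf_{m_i}\le4\,\frac{\ell_m}{\ell_n}\log r.
\end{equation}

Small subtrees are controlled by the results of Section \ref{sec:general}.

\begin{lemma}\label{small}
Let $D=4\log b$ and $\lambda_m=\ell_m/\ell_n$. There is $K'>0$ such that, for all $m\le n$ and $s\ge0$,
\[
\log E\big[e^{\pm s(F_m-f_m)}\big]\le K'\lambda_m^2s^2e^{D\lambda_ms},\qquad
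\Var(F_m)\le2K'\lambda_m^2.
\]
\end{lemma}

\begin{proof}
Put $X_m=(F_m-f_m)/\lambda_m$ for $m\le n$, and $X_m=0$ for $m>n$. Let $I_1,\ldots,I_b$ be the subtree sizes at the root of $\B_m$, where $2\le m\le n$. Then \eqref{rec} holds with the scalar coefficients $A_i=\ell_{I_i}/\ell_m$, which sum to $1$, and with the centred toll
\[
\frac1{\lambda_m}\Big(\sum_iZ_ig(I_i/n)+\sum_if_{I_i}-f_m\Big).
\]
The first sum lies between $0$ and $m/n\le\lambda_m$. By \eqref{entropy}, the toll is bounded by $D$ in absolute value.

Next, $\sum_iA_i^2\le\max_iA_i$. For $\delta\le1/4$, Lemma \ref{spine} and a telescoping sum give
\[
P\big(\max_iA_i\ge1-\delta\big)
\le\sum_{k<m:\ \ell_k\ge(1-\delta)\ell_m}\frac{b\,\ell_m}{\ell_k\ell_{k+1}}
\le\frac b{b-1}\,\frac\delta{1-\delta}\le4\delta.
\]
So the recursion is $(1-U/4,D)$-admissible, and Lemma \ref{apriori} applies with $\alpha=1$. The variance bound follows by letting $s\downarrow0$.
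\end{proof}

Put $\chi_k(s)=E[e^{sZ_1g(k/n)}]$ and $L(s)=2\nu\sqrt{\pi/s}\,e^{s/4}$. As $s\to\infty$, uniformly in $n\ge s$,
\begin{equation}\label{laplace}
\sum_{n/3<k<n}p_k\chi_k(s)\sim
\sum_{2n/5<k<3n/5}\max(p_k,p_{n-k})\chi_k(s)\sim L(s).
\end{equation}
To see this, write $g(p)=1/4-(p-1/2)^2$. The terms with $|k/n-1/2|>s^{-1/3}$ contribute $O(\exp(s/4-s^{1/3}))$. For the other terms we have, uniformly, $p_k\sim p_{n-k}\sim2b/((b-1)n)$ and $\chi_k(s)\sim qe^{sg(k/n)}$. Finally, the sum of $e^{-s(k/n-1/2)^2}$ over these $k$ is asymptotic to $n\sqrt{\pi/s}$.

We shall use the value
\begin{equation}\label{sx}
s_x:=\frac{\Phi(x)}x+4,\qquad\text{for which}\qquad L(s_x)\sim4x\quad(x\to\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{wiener}(a)]
Since $0\le F_n\le n/4$, we may assume $n\ge x$.

We cut $\B_n$ into layers. Let $\eta_0=1$, $\eta_1=3/5$, $\eta_2=2/5$, and $\eta_j=\eta_{j-1}/2$ for $j\ge3$. Fix $J$ with $2D\eta_J\le1/5$. Let $\mathcal N_j=\{v:n_v>\eta_jn\}$. Let $\partial_0$ consist of the root. For $j\ge1$, let $\partial_j$ consist of the nodes, internal or external, that lie outside $\mathcal N_j$ and have their parent in $\mathcal N_j$. Then
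\[
|\partial_j|=\ell_{|\mathcal N_j|},\qquad\sum_{v\in\partial_j}\ell_{n_v}=\ell_n.
\]
Let $\mathcal F_j$ be generated by $\mathcal N_j$ and by the values $n_v,Z_v$ at all children $v$ of its nodes. These $\sigma$-fields increase with $j$. Given $\mathcal F_j$, the subtrees at the nodes $v\in\partial_j$ are independent copies of the trees $\B_{n_v}$. Write $F(v)$ for the functional $F_{n_v}$ of the subtree at $v$, and put
\begin{gather*}
\mathcal P_j=\mathcal N_j\setminus(\mathcal N_{j-1}\cup\partial_{j-1}),\qquad
C_j=\sum_{v\in\mathcal P_j}Z_vg(n_v/n),\\
\Xi=\sum_{v\in\partial_J}\big(F(v)-f_{n_v}\big).
\end{gather*}

Every non-root node lies in some $\mathcal P_j$ or $\partial_j$ with $1\le j\le J$, or strictly below $\partial_J$. The nodes of one set $\partial_j$ contribute at most $\sum_{v\in\partial_j}n_v/n\le1$ to $F_n$. With \eqref{entropy} we obtain
\begin{equation}\label{layers}
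\Xi-4\log\ell_{|\mathcal N_J|}\le F_n-f_n\le J+\sum_{j=1}^JC_j+\Xi.
\end{equation}
For $m\ge1$ we have $\lambda_m\le2m/n$. Hence Lemma \ref{small} gives
\begin{equation}\label{Xi}
\log E[e^{\pm s\Xi}\mid\mathcal F_J]\le K's^2e^{s/5}.
\end{equation}

The variable $C_j$ is $\mathcal F_j$-measurable. Only the nodes of $\partial_{j-1}$ with $n_v>\eta_jn$ have descendants in $\mathcal P_j$, and there are at most $1/\eta_j$ of them. Their sizes are at most $\eta_{j-1}n\le2\eta_jn$, so Lemma \ref{chain} applies to each of their subtrees with $a=\eta_jn$. If $j\ne2$, then $g\le6/25$ on $[\eta_j,\eta_{j-1}]$, and therefore
\[
\log E[e^{sC_j}\mid\mathcal F_{j-1}]=O(e^{6s/25})
\]
with a deterministic constant.

For $j=2$ there are at most two such subtrees. Let their sizes be $m_1,m_2\le3n/5$, taking size $0$ for a missing one. Then $m_1+m_2\le n$, and
\[
\log E[e^{sC_2}\mid\mathcal F_1]\le\log4+\sum_{2n/5<k<m_1}p_k\chi_k(s)+\sum_{2n/5<k<m_2}p_k\chi_k(s).
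\]
Replace $k$ by $n-k$ in the last sum. This leaves $\chi_k$ unchanged, and the two ranges become disjoint subsets of $(2n/5,3n/5)$. By \eqref{laplace}, the right side is at most $(1+o(1))L(s)$ for $s=s_x$.

Conditioning successively in \eqref{layers}, and using \eqref{sx}, we get
\[
\log E\big[e^{s_x(F_n-f_n)}\big]\le(1+o(1))L(s_x)=4x+o(x).
\]
Markov's inequality now gives $P(F_n-f_n>x)\le e^{-\Phi(x)+o(x)}$.

For the left tail, note that $|\mathcal N_J|\le\sum_{j=1}^J(|\mathcal P_j|+1/\eta_j)$. Hence
\[
4\log\ell_{|\mathcal N_J|}\le\frac15\sum_{j=1}^J|\mathcal P_j|+O(1).
\]
Apply Lemma \ref{chain} with $\phi=s/5$ in each layer, together with \eqref{layers} and \eqref{Xi}. This gives $\log E[e^{-s(F_n-f_n)}]=O(s^2e^{s/5})$ for $s\ge1$. With $s=\frac92\log x$ we find
\[
P(F_n-f_n<-x)\le\exp\Big(-\frac92x\log x+o(x)\Big),
\]
which is smaller than $e^{-\Phi(x)}$ for large $x$.
\end{proof}

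Part (b) is proved in Section \ref{sec:lower}. The corollaries use both parts.

\begin{proof}[Proof of Corollary \ref{relative}]
Apply Theorem \ref{wiener} with $x=tf_n$, and insert \eqref{mean}.
\end{proof}

\subsection{Random linear recursive trees}

Let $Z$ be a uniformly random permutation of $(1,0,\ldots,0)\in\R^b$, so that $\mu=q=1/b$. Let $\tilde W_m$ be the Wiener index of $\B_m$ with these weights, and let $\tilde P_m$ be the sum of the weighted depths of its internal nodes. We use the following transfer identity, stated in \citet[Section 3.2]{Mu}. The Wiener index $W_n$ of the linear recursive tree with $n$ nodes and weight function $1+(b-2)\deg(v)$ satisfies
\[
W_n\eqd\tilde W_{n-1}-\tilde P_{n-1}+(n-1)^2.
\]

\begin{proof}[Proof of Corollary \ref{linear}]
We have $0\le\tilde P_{n-1}\le n^2$ and $0\le\tilde W_{n-1}\le n^3$. So, under the identity, $W_n/n^2$ and $\tilde W_{n-1}/(n-1)^2$ differ by at most an absolute constant. The same holds for their means. Since $\Phi(x+O(1))=\Phi(x)+o(x)$, all assertions carry over.
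\end{proof}

\section{Matching lower tail bound for the Wiener index}\label{sec:lower}

A large Wiener index is produced by many edges that split the tree into nearly equal parts. The lower bounds of \citet{AN} and \citet{Mu} rest on explicit classes of trees with large Wiener index. We instead change the measure of the independent indicators in Lemma \ref{spine}.

\begin{proof}[Proof of Theorem \ref{wiener}(b)]
Choose $\omega$ in $\B_n$ as in Lemma \ref{spine}, and put
\[
N=\sum_{n/3<k<n}B_k,\qquad\Sigma=\sum_{n/3<k<n}B_k\zeta_kg(k/n).
\]
Here $\zeta_k$ is the weight of the edge above the ancestor of size $k$ if $B_k=1$, and an independent copy of $Z_1$ otherwise. All the variables $B_k,\zeta_k$ are independent.

Remove the $N+1$ ancestors of $\omega$ of size greater than $n/3$, including the root. This leaves $\ell_{N+1}$ subtrees, some possibly of size $0$. Given their sizes, the removed path and its weights, they are independent trees with the usual laws. Let $\Xi'$ be the sum of their centred functionals $F(v)-f_{n_v}$. By \eqref{entropy},
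\[
F_n-f_n\ge\Sigma-4\log\ell_{N+1}+\Xi'.
\]
By Lemma \ref{small}, $\Xi'$ has conditional mean $0$ and conditional variance at most $2K'$. Chebyshev's inequality gives, for large $x$,
\begin{equation}\label{reduce}
P(F_n-f_n>x)\ge\tfrac12P(\mathcal E),\qquad
\mathcal E:=\big\{|\Sigma-x-2x^{2/3}|\le x^{2/3},\ N\le x^2\big\}.
\end{equation}

Let
\[
\Lambda(s):=\log E[e^{s\Sigma}]=\sum_{n/3<k<n}\log\big(1+p_k(\chi_k(s)-1)\big).
\]
For fixed $t\in\R$ and $s=s_x+t$, all $k$ in this range satisfy
\[
p_k\chi_k(s)\le\frac{6e^{s/4}}n=O\Big(\frac{x\sqrt{\log x}}n\Big)=o(1).
\]
Also $\sum_{n/3<k<n}p_k=O(1)$. Hence \eqref{laplace} and \eqref{sx} give $\Lambda(s_x+t)/x\to4e^{t/4}$. By convexity, $\Lambda'(s_x+t)/x\to e^{t/4}$. We can therefore choose $s=s_x+o(1)$ with
\[
\Lambda'(s)=x+2x^{2/3},\qquad\Lambda(s)=4x+o(x).
\]

Let $\tilde P$ have density $e^{s\Sigma-\Lambda(s)}$ with respect to $P$. Under $\tilde P$ the summands of $\Sigma$ are independent and lie in $[0,1]$. So $\Sigma$ has mean $x+2x^{2/3}$ and variance $O(x)$. The mean of $N$ is at most $\sum_{n/3<k<n}p_k\chi_k(s)=O(x)$. By the Chebyshev and Markov inequalities, $\tilde P(\mathcal E)\to1$. Consequently
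\[
P(\mathcal E)\ge\tilde P(\mathcal E)\exp\big(\Lambda(s)-s(x+3x^{2/3})\big)
=\exp\big(4x-xs_x+o(x)\big).
\]
Since $xs_x-4x=\Phi(x)$, the claim follows from \eqref{reduce}.
\end{proof}

\end{document}
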